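\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\begin{trivlist}\item[]{\sc Proof.}}{\hfill$\Box$\end{trivlist}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step (#1): #2.}}

\begin{document}
\title{Subquadratic control of the convergence time in the Hegselmann--Krause dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\small
Keywords: opinion dynamics, bounded confidence, strategic agents, convergence time\\
MSC: 39A60, 91D10, 93C55
\end{center}

\begin{abstract}
\noindent
We consider the one-dimensional discrete Hegselmann--Krause model with $n\ge2$ ordinary agents and $1\le m\le n$ strategic agents, who may announce arbitrary opinions in every round. Kurz showed that the worst-case convergence time under optimal control lies between the orders $(n/m)^{2/3}$ and $(n/m)^2$, and asked for better bounds. We improve both exponents: convergence can always be enforced in $O((n/m)^{67/34})$ steps, and some instances need $\Omega((n/m)^{3/2})$ steps under every control. In particular, one strategic agent always achieves subquadratic time, but cannot always achieve linear time. The exact exponent remains open.
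\end{abstract}

\section{Introduction}

Bounded confidence is one of the basic mechanisms in agent-based models of opinion formation. In the model of Hegselmann and Krause \cite{HK}, HK model for short, $n$ agents hold real opinions. In each round every agent adopts the mean of the opinions within distance $1$ of its own.

After finitely many rounds no opinion changes any more, and the number of rounds needed has received much attention. The upper bound $O(n^3)$ was proven in \cite{BBCN,MT}. The dumbbell configuration of \cite{WH} takes $\Omega(n^2)$ rounds, and Ye and Goel \cite{YG} recently found a chain that takes $\Omega(n^3)$ rounds. For opinions of arbitrary dimension, the bound $O(n^4)$ was derived in \cite{Martinsson} from the energy function of \cite{RMF}.

External influence can be modeled by \textit{strategic agents}, whose opinions are set by a controller, see \cite{campaign}. Kurz \cite{Kurz} used them to speed up convergence. Let $f(n,m)$ be the worst-case convergence time with $m$ optimally coordinated strategic agents. For $\alpha\in[0,1]$, the main theorem of \cite{Kurz} states that $f(n,n^\alpha+12)\in O(n^{2-2\alpha})$. The same paper shows $f(n,1)\in O(n^2)$ and $f(n,n^\alpha)\in\Omega(n^{(2-2\alpha)/3})$. The lower bound uses many disjoint dumbbells. Replacing them by the chains of \cite{YG} gives $\Omega((n/m)^{3/4})$. We know of no other progress on either side. Here we prove that, for $n\ge2$ and $1\le m\le n$,
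\[
 c\,(n/m)^{3/2}\;\le\; f(n,m)\;\le\; C\,(n/m)^{2-1/34}
\]
with absolute constants $c,C>0$.

Several ingredients come from earlier work. Following the leftmost agent is the approach of \cite{BBCN}. Pulling it inwards and splitting sparse components are the two operations of \cite{Kurz}. We use the energy of \cite{RMF,Martinsson}, localized by an exponential weight as is customary in heat kernel estimates, and the tension across a cut as defined in \cite{YG}. The new element in the upper bound is a rule for switching the strategic agents on and off next to a heavy cluster. It either detaches the cluster, feeds it, or increases a potential at a guaranteed rate. Our slow instance is a dumbbell with geometrically graded weights, which makes it stable under every control.

Section~\ref{sec_model} fixes the model and the notation. In Section~\ref{sec_main} we prove first the upper bound, Theorem~\ref{thm_upper}, and then the lower bound, Theorem~\ref{thm_lower}. The latter proof can be read independently. Open questions are collected in Section~\ref{sec_conclusion}.

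\section{The controlled Hegselmann--Krause dynamics}
\label{sec_model}

There are $n$ non-strategic agents, simply called \textit{agents}, with real opinions $x_1\le\dots\le x_n$. At every time step the $m$ strategic agents are placed at arbitrary real positions. Then all $x_i$ are replaced simultaneously by the mean $x_i'$ of all opinions, strategic or not, in $[x_i-1,x_i+1]$. For quantities depending on the state, a prime refers to the next time step. We write $w_i=x_i'-x_i$. A strategic agent is \textit{idle} if it is placed far from all agents, and this is the default.

Agents $i,j$ are \textit{neighbors}, written $i\sim j$, if $|x_i-x_j|\le1$. In particular $i\sim i$. Components refer to this graph. The system has \textit{converged} if all neighbors have equal opinions. By $f(n,m)$ we denote the supremum, over all starting opinions, of the least time at which convergence can be reached.

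The \textit{hull} of a set of agents is the convex hull of its opinions, and its \textit{width} is the length of the hull. A \textit{block} is a set of consecutive agents with no neighbor outside the set.

Throughout we put $N=n/m$ and give each agent, strategic or not, the \textit{mass} $1/m$. So the strategic agents have total mass $1$. For a set $A$ of agents, $|A|$ denotes its mass, and
\[
 \int_A y=\frac1m\sum_{i\in A}y_i .
\]
Double integrals run over ordered pairs. The following facts are standard, cf.\ \cite{Kurz}.

\begin{proposition}\label{prop_basic}
\begin{enumerate}
\item[(a)] The order of the agents is preserved, and $|w_i|\le1$.
\item[(b)] Partition the agents into blocks. If each strategic agent is idle or lies in the hull of one of these blocks, then the hulls do not grow and the blocks evolve independently.
\item[(c)] A block $A$ of width $W$ can be brought to consensus in at most $W(|A|+1)+1$ steps, using only positions in its hull.
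\end{enumerate}
\end{proposition}

For (c), place all strategic agents one unit to the right of the leftmost agent as long as the width exceeds $1$. That agent then advances by at least $1/(|A|+1)$ per step. A block of width at most $1$ collapses in one uncontrolled step.

\section{Bounding the optimal convergence time}
\label{sec_main}

We begin by removing the sparse parts of a configuration. The tool is the splitting operation from \cite{Kurz}.

\begin{lemma}\label{lem_split}
Let $x_a<x_{a+1}$, and suppose that each of $a$ and $a+1$ has at most $k$ neighbors. Place $3k$ strategic agents at each of $x_a-1$ and $x_{a+1}+1$, and no others within distance $1$ of these two agents. Then $x_{a+1}'-x_a'>1$.
\end{lemma}
\begin{proof}
Each of the two agents moves outwards by at least $(3k-(k-1))/(4k)>1/2$.
\end{proof}

\begin{lemma}\label{lem_width}
For $1\le m\le n$, the sum of the widths of all components can be reduced to at most $228N$ in $O(N)$ steps.
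\end{lemma}
\begin{proof}
We claim that $p\ge1$ strategic agents can split a component of $k$ agents, in one step, into components of width at most $96k/p+18$. Put $s=\lceil 6k/p\rceil$ and divide the hull into half-open intervals of length $8s$ and a shorter remainder. Divide each full interval into $s$ parts of length $8$, and choose a part with the fewest agents. Apply Lemma~\ref{lem_split} at the midpoint of each chosen part. This takes at most $6k/s\le p$ strategic agents, all inside the hull, and different splits do not interfere. The new widths are at most $16s+2$, which proves the claim.

As long as some component has $k\ge m$ agents and width above $228k/m$, we apply the claim with $p=m$. The pieces have width at most $114k/m$, so a later application inside a piece involves fewer than $k/2$ agents. Hence the treated components with $2^jm\le k<2^{j+1}m$ are disjoint, and there are at most $2N$ applications. Afterwards the components with at least $m$ agents have total width at most $228N$.

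Group the other components into at most $2N+1$ batches of at most $m$ agents each. We treat one batch at a time and give each of its components as many strategic agents as it has members. By the claim, one step reduces the widths to at most $114$. Placing the strategic agents as in Proposition~\ref{prop_basic}(c) then reduces every width above $1$ by at least $1/2$ per step. So each batch converges in $O(1)$ steps.
\end{proof}

Until the proof of Theorem~\ref{thm_upper} we work in a single block, with leftmost agent $1$, and ignore all other agents. We assume that its width exceeds $20$. As soon as this fails, we will finish by Proposition~\ref{prop_basic}(c). All positions used below therefore lie in the hull. Mostly we need just two moves:
\[
 u=0:\ \text{all strategic agents are idle};\qquad u=1:\ \text{all of them are at }x_1+\tfrac12 .
\]

We will fix a small constant $\varepsilon>0$ and a large constant $C_0$, and then assume that $N$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $\varepsilon$ or $C_0$. The same holds for implied constants, except in bounds on numbers of steps. We set
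\[
 \ell=C_0N^{13/17},\qquad \eta=\sqrt N/\ell,\qquad \xi_i=x_i-x_1,\qquad \omega=w_1\ge0,
\]
\[
 \psi_i=e^{-\xi_i/\ell},\qquad \psi_{ij}=\sqrt{\psi_i\psi_j},\qquad K_{ij}=\max\{0,1-(x_i-x_j)^2\}.
\]

\begin{definition}
The \textit{energy} of a set $A$ of agents is $P(A)=\iint_{A\times A}\psi_{ij}K_{ij}$. The mass of the neighbors of $i$ in $A$ is denoted by $d_i^A$.
\end{definition}

Opinions in a common interval of length $1/2$ have $K_{ij}\ge3/4$, and neighbors lie in the same or in adjacent unit intervals. Thus, up to constant factors,
\begin{equation}\label{eq_cells}
 P(A)\asymp\sum_{k\ge0}e^{-k/\ell}\,|A\cap\{k\le\xi<k+1\}|^2\asymp\int_A\psi d^A .
\end{equation}
In particular, $|A\cap\{\xi\le10\}|\le C\sqrt{P(A)}$, and one step changes $P(A)$ by at most a constant factor.

Fix a move and a set $A$. For $i\in A$, let $\phi_i$ be the mass-weighted sum of $x_j-x_i'$ over all strategic agents $j$ and all agents $j\notin A$ within distance $1$ of $x_i$. The update rule reads
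\begin{equation}\label{eq_force}
 d_i^Aw_i=\int_{j\in A,\,j\sim i}(x_j-x_i)+\phi_i .
\end{equation}
With all indices in $A$, we put
\[
 S=\int\psi d^Aw^2,\qquad
 G=\iint_{i\sim j}\psi_{ij}(w_i+w_j)^2+\frac12\iint_{i\not\sim j}\psi_{ij}K_{ij}' .
\]
Let $G_0$ be the part of the first term of $G$ with $\xi_i,\xi_j\le2$. Finally, let $\Lambda(P)=(N^4P/\ell^8)^{1/3}$. Note that $\Lambda(P)\le1$ for $P\le N^2$.

\begin{lemma}\label{lem_energy}
Suppose that $\phi_i\le1$ for all $i\in A$, and $\phi_i=0$ if $\xi_i>4$. Then $S\le CG$, $\int_{A\cap\{\xi\le4\}}|w|\le C\sqrt G$, and
\[
 e^{-\omega/\ell}P'(A)-P(A)\ge\frac{G+G_0}{2}-\int_A\psi\phi\Big(4w+\frac1\ell\Big)-C\eta(1+G)-C\Lambda(P(A)).
\]
\end{lemma}
\begin{proof}
All indices are in $A$, and we abbreviate $d=d^A$, $P=P(A)$.

Divide $A$ into cells according to half-open unit intervals, and let $q_i$ be the mass of the cell of $i$. Every cell $Q$ satisfies $\iint_{Q\times Q}(w_i+w_j)^2\ge2|Q|\int_Qw^2$, so $\int\psi qw^2\le CG$. The neighbors $j$ of $i$ with $q_j\le q_i$ have mass at most $3q_i$. For the other neighbors we use $w_i^2\le2(w_i+w_j)^2+2w_j^2$ and charge the last term to $j$. This shows $S\le CG$. Applied to $A\cap\{\xi\ge8\}$, the same argument gives
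\[
 S_f:=\int_{\xi\ge9}\psi dw^2\le C(G-G_0).
\]
The integral of $1/d$ over a cell is at most $1$, so the second assertion follows by Cauchy--Schwarz.

For $i\sim j$ write $\delta=x_j-x_i$. We have
\[
 e^{-\omega/\ell}P'\ge\iint_{i\sim j}\psi_{ij}\Big(1-\frac{w_i+w_j}{2\ell}\Big)(1-\delta'^2)+\frac12\iint_{i\not\sim j}\psi_{ij}K'_{ij}.
\]
We expand the first term up to errors of the order of
\[
 \mathcal R=\iint_{i\sim j}\psi_i\Big(\frac{|\delta w_i|+w_i^2}{\ell}+\frac{\delta^2}{\ell^2}\Big).
\]
Since $|\delta'|\le3$, the term containing $(w_i+w_j)\delta'^2/(2\ell)$ is $O(\mathcal R)$. Symmetry, Equation~(\ref{eq_force}) and $\psi_{ij}=\psi_i(1+O(|\delta|/\ell))$ yield
\begin{align*}
 \iint_{i\sim j}\psi_{ij}(\delta^2-\delta'^2)
 &=\iint_{i\sim j}\psi_{ij}\big(4\delta w_i-(w_j-w_i)^2\big)\\
 &=\iint_{i\sim j}\psi_{ij}(w_i+w_j)^2-4\int\psi\phi w+O(\mathcal R),\\
 \iint_{i\sim j}\psi_{ij}\frac{w_i+w_j}{2\ell}
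 &=\frac1\ell\int\psi\phi+\frac1{2\ell}\iint_{i\sim j}(\psi_i-\psi_j)\delta+O(\mathcal R)
 =\frac1\ell\int\psi\phi+O(\mathcal R).
\end{align*}
Therefore $e^{-\omega/\ell}P'-P\ge G-\int\psi\phi(4w+1/\ell)-C\mathcal R$.

To bound $\mathcal R$ we use the \textit{tension} $F_A(y)=\iint_{i\sim j,\ \xi_i\le y<\xi_j}\delta$. Summing (\ref{eq_force}) gives, as in \cite[Lemma 2.2]{YG},
\begin{equation}\label{eq_tension}
 F_A(z)-F_A(y)=\int_{A\cap\{y<\xi\le z\}}(d^Aw-\phi)\qquad(y\le z).
\end{equation}
Let $r(y)=|A\cap\{|\xi-y|\le1\}|$. Then $F_A\le r^2$ and $\int_{\mathbb R}r(y)\,dy\le2N$. So for each $y$ there is $z\in[y,y+\ell]$ with $F_A(z)\le4N^2/\ell^2$. By (\ref{eq_cells}), (\ref{eq_tension}) and Cauchy--Schwarz,
\[
 e^{-y/\ell}F_A(y)\le C\Big(\frac{N^2}{\ell^2}+\sqrt{PS_f}\Big)\quad(y\ge9),\qquad
 F_A(y)\le CN(1+\sqrt S)\quad(0\le y\le11).
\]
Let $E_n$ and $E_f$ be the parts of $\iint_{i\sim j}\psi_i\delta^2$ with $\xi_i<10$ and $\xi_i\ge10$, respectively. An edge of length $|\delta|$ contributes $|\delta|$ to $F_A$ on an interval of length $|\delta|$. Hence $E_n\le CN(1+\sqrt S)$ and
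\[
 E_f\le C\int_9^\infty r(y)\sqrt{e^{-y/\ell}F_A(y)}\,dy\le CN\Big(\frac N\ell+(PS_f)^{1/4}\Big).
\]
The part of $\mathcal R$ with $\xi_i<10$ is at most $(\sqrt{E_nS}+S)/\ell+E_n/\ell^2\le C\eta(1+G)$. The other part is at most $(\sqrt{E_fS_f}+S_f)/\ell+E_f/\ell^2$. For any fixed $\kappa>0$, Young's inequality bounds this by $\kappa S_f+C_\kappa(N^2/\ell^3+\Lambda(P))$. We have $N^2/\ell^3\le\eta$, and for a small absolute $\kappa$ the term with $S_f$ is absorbed by $(G-G_0)/2$.
\end{proof}

We call $\cH=\{i:\xi_i\le1\}$ the \textit{head}, and its complement $\cT$ the \textit{tail}. Let $P_{\rm all}$ be the energy of the whole block. By (\ref{eq_cells}) we have $P_{\rm all}\ge c_1|\cH|^2$ for an absolute constant $c_1>0$. Moreover,
\begin{equation}\label{eq_omega}
 (|\cH|+u)\,\omega=\int_\cH\xi+\frac u2 .
\end{equation}

\begin{definition}
A state is \textit{dominated} if $P_{\rm all}\le(1+\varepsilon^2)|\cH|^2$ and $\int_\cH\xi\le2/c_1$.
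\end{definition}

\begin{lemma}\label{lem_drag}
If $P_{\rm all}\ge N^{33/17}$, then repeating the move $u=1$ leads to a dominated state in $O(N\ell\log N)$ steps, without decreasing $P_{\rm all}$.
\end{lemma}
\begin{proof}
Write $P=P_{\rm all}$ and $H=|\cH|$, and apply Lemma~\ref{lem_energy} to the whole block. Here $\phi=\frac12-\xi-w\le\frac12$ for $\xi\le\frac32$, and $\phi=0$ otherwise. Thus $\int\psi\phi\le H/2+C\sqrt G$ and $|\int\psi\phi w|\le C\sqrt G$, which gives
\[
 P'\ge\Big(1+\frac\omega\ell\Big)\Big(P-\frac H{2\ell}-C\Big)\ge P+\frac{\omega P-H/2}{\ell}-C .
\]
If $P>(1+\varepsilon^2)H^2$, then (\ref{eq_omega}) yields $\omega P-H/2\ge(P-H^2-H)/(2H+2)\ge c\varepsilon^2P/N$. If $\int_\cH\xi>2/c_1$, it yields $\omega P-H/2\ge P/(c_1(H+1))$. Since $P/(N\ell)\to\infty$, every step from a non-dominated state multiplies $P$ by at least $1+c\varepsilon^2/(N\ell)$. Finally, $P\le N^2$.
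\end{proof}

From now on $M$ denotes the mass of the head in such a dominated state, so that $\frac12N^{33/34}\le M\le N$. We want either to enlarge the head or to detach it. For the latter an approximate gap is enough.

\begin{definition}
A \textit{separation} is a pair of agents $a<j$ such that $|\{1,\dots,a\}|\ge M/2$, $\xi_a\le1$, $x_j>x_a+1$, and $|\{a+1,\dots,j-1\}|\le M/(10N)$.
\end{definition}

\begin{lemma}\label{lem_sep}
Given a separation, $O(N)$ steps suffice to split off a leftmost block of mass at least $M/2$ and width at most $20$.
\end{lemma}
\begin{proof}
While $x_j-x_a<8$, place all strategic agents at $x_j+1$. Then $w_j\ge0.9/(N+1)$ and $w_a\le1/(5N)$. If $\bar x$ is the mean opinion of $1,\dots,a$, then $\bar x\le x_1'\le x_a'\le\bar x+2/(5N)$. So $(a,j)$ remains a separation, and after $O(N)$ steps we have $x_j-x_a\ge8$.

Let $x_k\le x_a+4<x_{k+1}$. If $x_{k+1}-x_k>1$, we are done. Otherwise all neighbors of $k$ and $k+1$ are among $a+1,\dots,j-1$. These are at most $m/10$ agents, so Lemma~\ref{lem_split} applies.
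\end{proof}

We set $J_0=(M\ell)^{1/3}$ and $g=J_0/\ell=M/J_0^2$. Since $J_0\ge cN^{59/102}$ and $\ell^2/M\le2C_0^2N^{57/102}$, we have, as $N\to\infty$,
\begin{equation}\label{eq_scales}
 \sqrt N=o(J_0),\qquad \ell^2/M=o(J_0),\qquad J_0=o(\ell),\qquad \ell=o(M),\qquad \eta=o(g).
\end{equation}
The exponent $13/17$ is chosen so that $N^4M\ell^{-7}g^{-2}\le C_0^{-17/3}$. This gives
\begin{equation}\label{eq_Lambda}
 \Lambda(P)\le C_0^{-17/9}\Big(\frac{g^2P}{M\ell}\Big)^{1/3}\le C_0^{-17/9}\Big(g+\frac P{M\ell}\Big).
\end{equation}

Let the dominated state occur at time $0$, and consider any sequence of moves $u\in\{0,1\}$. At time $t$ we write
\[
 M_t=|\cH_t|,\qquad P_t=P(\cT_t),\qquad \rho_t=|\cT_t\cap\{\xi\le4\}|,\qquad \cO_t=\cH_{t-1}.
\]
We call $\cO_t$ the \textit{old head}. Time $t$ is \textit{regular} if $M_s\le2M$ and $P_s\le\varepsilon M^2$ for all $s\le t$. In that case $\rho_t\le C\sqrt\varepsilon M\le M/1000$.

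Let $t$ be regular, let $i\in\cH_t$, and let $n_i\le\rho_t$ be the mass of its neighbors in the tail. Agent $i$ is influenced by every opinion that influences agent $1$. So, inductively, $M_t\ge M$ and
\begin{equation}\label{eq_head}
 (M_t+u)\,\xi_i'=\int_{j\in\cT_t,\,j\sim i}(x_j-x_i'),\qquad 0\le\xi_i'\le\frac{2n_i}{M}\le\frac1{500}.
\end{equation}
Hence $\cH_t\subseteq\cH_{t+1}$, and $M_{t+1}-M_t\le\rho_t$. Together with (\ref{eq_omega}), this shows for regular $t\ge1$ that
\begin{equation}\label{eq_small}
 \omega,\ \xi_i,\ |w_i|\le0.01\qquad(i\in\cO_t).
\end{equation}
At time $0$ the head has energy at least $e^{-1/\ell}(M^2-4M/c_1)$, so $P_0\le2\varepsilon^2M^2$. By (\ref{eq_cells}), the times $0,1,2$ are regular if $\varepsilon$ is small.

Averaging and (\ref{eq_small}) give the following observation at regular times $t\ge1$.
\begin{itemize}
\item[$(\ast)$] If the neighbors of a tail agent in $\cO_t$ have at least ten times the mass of its other neighbors, then this agent satisfies $\xi'\le1/2$.
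\end{itemize}
Let $t\ge2$, let $t-1$ be regular, and put $\bar\rho=\max(\rho_{t-2},\rho_{t-1})$. Let $I_t$ consist of the agents in $\cH_t\setminus\cO_t$ with $\xi\le1/2$ at time $t$. By $(\ast)$, the edges between head and tail at time $t-1$ have mass at most $22\bar\rho^2+2M|I_t|$. So (\ref{eq_head}) gives, at time $t$,
\begin{equation}\label{eq_Sigma}
 \Sigma_t:=|\cO_t|\int_{\cO_t}\xi^2\le C\bar\rho^3/M+C\bar\rho\,|I_t| .
\end{equation}

We now supplement the energy of the tail by its interaction with the old head:
\[
 \Psi_t=P_t+2\iint_{\cO_t\times\cT_t}K_{ij}-2\Sigma_t .
\]
For a step from a regular time $t\ge2$ we use the notation
\begin{gather*}
 \cO=\cO_t,\qquad A=\cT_{t+1},\qquad R=A\cap\{\xi\le\tfrac32\},\qquad \nu=M_{t+1}-M_{t-2},\\
 \rho=\max(\rho_{t-2},\rho_{t-1},\rho_t),\qquad
 J=\iint_{i\in\cO,\,j\in A,\,i\sim j}1,\qquad \Gamma=G+M\int_\cO(\xi'-\xi)^2 .
\end{gather*}
Here $G$ and $G_0$ refer to $A$, and unprimed positions refer to time $t$. Every agent counted in $\rho$ has by time $t$ joined the head or lies in $\cT_t\cap\{\xi\le6\}$. Thus
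\begin{equation}\label{eq_rho}
 \rho\le C\sqrt{P_t}+\nu .
\end{equation}

\begin{lemma}\label{lem_Psi}
At a regular time $t\ge2$, both moves satisfy
\begin{align*}
 \Psi_{t+1}-\Psi_t\ge{}&\frac{\Gamma+G_0}2+\frac J{2\ell}+\frac{cuP_t}{M\ell}
 +u\int_R\psi\Big(\xi+w-\frac12\Big)\Big(4w+\frac1\ell\Big)\\
 &-C\eta(1+\Gamma)-C\Lambda(P_t)-C\rho\nu .
\end{align*}
\end{lemma}
\begin{proof}
The agents outside $\cO\cup A$ have mass at most $\nu$ and satisfy $\xi\le3$. For $i\in\cO$ and $j\in\cT_t$ we have $K_{ij}\le2\xi_i\le4\rho/M$. Using this and (\ref{eq_head}), we may drop the agents outside $\cO\cup A$ from both potentials and replace the coefficient $|\cO|$ by $M_t$:
\begin{equation}\label{eq_three}
 \Psi_{t+1}-\Psi_t\ge P'(A)-P(A)+2\iint_{\cO\times A}(K'_{ij}-K_{ij})+2M_t\int_\cO(\xi^2-\xi'^2)-C\rho\nu .
\end{equation}

Every opinion contributing to $\phi_j$, for $j\in A$, lies to the left of $A$. If one of them exceeds $x_j'$, then so do all opinions in $A$, and (\ref{eq_force}) gives $\phi_j\le0$. Otherwise $\phi_j\le0$ by definition. So Lemma~\ref{lem_energy} applies. By (\ref{eq_cells}) and (\ref{eq_omega}),
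\[
 (1-e^{-\omega/\ell})P'(A)\ge \frac{cuP(A)}{M\ell}\ge\frac{cuP_t}{M\ell}-C\rho\nu .
\]
In $-\int_A\psi\phi(4w+1/\ell)$, the strategic agents contribute the asserted integral over $R$. The agents outside $\cO\cup A$ contribute $O(\rho\nu)$. We combine the contribution of $\cO$ with the remaining terms of (\ref{eq_three}).

For $i\in\cO$ we have $\xi_i^2-\xi_i'^2=(\xi_i'-\xi_i)^2-2\xi_i'(w_i-\omega)$. The square supplies the second term of $\Gamma$. With $\delta=x_j-x_i$, Equation~(\ref{eq_head}) shows
\[
 M_t\xi_i'=\int_{j\in A,\,j\sim i}\big(\delta-w_i+O(1/M)\big)+O(\nu).
\]
The last error costs $O(\rho\nu)$ in total, because $|w_i-\omega|\le2\rho/M$. What remains is at least the integral, over the edges between $\cO$ and $A$, of
\begin{align*}
 &2(\delta^2-\delta'^2)-4(\delta-w_i)(w_i-\omega)+\psi_j(\delta+w_j)(4w_j+1/\ell)-C/M\\
 &\quad=2(w_i+w_j)^2+4\omega(\delta-w_i)-4(1-\psi_j)(\delta+w_j)w_j+\psi_j(\delta+w_j)/\ell-C/M .
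\end{align*}
By (\ref{eq_small}) we have $\delta-w_i\ge0$, $0.99\le\delta+w_j\le2$ and $1-\psi_j\le2/\ell$. With $y=|w_i+w_j|$, the expression is therefore at least
\[
 2y^2-16(y+0.01)/\ell+0.8/\ell-C/M\ge1/(2\ell).
\]
\end{proof}

The idea of the next lemma is as follows. Unless a separation can be produced, a slowly moving tail begins with a tight cluster of some mass $d\ge c\sqrt M$. If $d$ or $J$ is large, Lemma~\ref{lem_Psi} offers a gain of order $(d+J)/\ell$. Otherwise the cluster is confined to a very short interval, although the two moves send it to different places. We exploit this by adding a convex function of its position to the potential.

Let $\zeta(s)=\max\{0,\min(s,\frac14-s)\}$ and $\tau=C_3/g$, where the absolute constant $C_3\ge1$ is fixed below. We define
\begin{gather*}
 Y_t=\int_{\cT_t}\zeta(\xi-1),\qquad V(y)=-\int_0^y\max\Big\{\frac12,\,1-\frac s\tau\Big\}\,ds,\\
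 \Phi_t=\Psi_t+V(Y_t),\qquad B=\sqrt{P_t+MJ_0}.
\end{gather*}
On $[0,\infty)$ the function $V$ is convex with slope in $[-1,-\frac12]$. On $[0,\tau/2]$ its second derivative is $1/\tau$. Note that $B^2/(M\ell)=g+P_t/(M\ell)$.

\begin{lemma}\label{lem_key}
Let $t\ge2$ be regular. Either a separation exists or can be produced in one step, or one of the moves $u\in\{0,1\}$ satisfies
\begin{equation}\label{eq_key}
 \Phi_{t+1}-\Phi_t\ge \frac{cB^2}{M\ell}-C\nu(B+\nu).
\end{equation}
\end{lemma}
\begin{proof}
We assume that the first alternative fails. Where necessary, a superscript $u$ indicates the move.

\step{1}{Reduction to slow motion}
By (\ref{eq_head}) we have $\int_\cO\xi'\le2J/M+4\nu$. Also $\int_\cO|\xi'-\xi|\le C\sqrt\Gamma$. So (\ref{eq_omega}) gives
\begin{equation}\label{eq_omega2}
 \omega\le C(1+J/M+\sqrt\Gamma+\nu)/M .
\end{equation}
Since $\zeta$ is $1$-Lipschitz, $|Y_{t+1}-Y_t|\le C\sqrt\Gamma+\rho\omega+2\nu$. On $R$ we have $1<\xi+w\le\frac52$, so the integral over $R$ in Lemma~\ref{lem_Psi} is at least $-C\sqrt\Gamma$. Consequently
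\[
 \Phi_{t+1}-\Phi_t\ge\frac14\Big(\Gamma+\frac J\ell\Big)+\frac{cuP_t}{M\ell}-C-C(\rho+1)\nu ,
\]
with constants independent of $C_3$.

Let $\mu=M/(30N)$, and let $C_2$ be a large absolute constant. In view of (\ref{eq_rho}), the last inequality implies (\ref{eq_key}) in each of the following cases:
\begin{itemize}
\item $P_t\ge C_2M\ell$ and $u=1$;
\item $P_t<C_2M\ell$ and $\Gamma+J/\ell\ge C_2$;
\item $\nu\ge\mu$, because $1+B^2/(M\ell)=o(\mu B)$.
\end{itemize}
So we may assume
\[
 P_t<C_2M\ell,\qquad \Gamma^u+J^u/\ell<C_2,\qquad \nu^u<\mu\qquad(u=0,1).
\]
By (\ref{eq_omega2}), $\omega\le C/M$ for both moves. In the rest of the proof, $J$ means $J^0$.

\step{2}{The tail begins with a large mass}
In Steps (2) and (3) we consider $u=0$. Let $a$ be the last agent such that $\cH_t\cap\{i\ge a\}$ has mass at least $2\mu$. Then $\cO\cap\{i\ge a\}$ has mass at least $\mu$, and in particular $a\in\cO$. Let $j$ be the first agent of $A$. The agents strictly between $a$ and $j$ have mass at most $3\mu$. Hence $a\sim j$, since otherwise $(a,j)$ is a separation.

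Let $D$ be the set of neighbors of $j$ in $\cT_t$, and let $d=|D|$. Then $D\supseteq\cT_t\cap\{\xi\le2\}$ and $n_a\le d\le C\sqrt{M\ell}$. By $(\ast)$, all neighbors of $j$ together have mass at most $11d+1$.

Suppose that we instead place all strategic agents at $x_j+1$. The agents before $j$ then move as for $u=0$. For $u=0$, agent $j$ arrives beyond $x_1'+1$, and the strategic position exceeds $x_1'+1$ by at least $0.99$. So we would get $\xi_j'>1+1/(22d+4)$, while $\xi_a'\le2n_a/M$. As this must not be a separation, $n_a(22d+4)>M/2$. It follows that
\begin{equation}\label{eq_large}
 d\ge c\sqrt M,\qquad n_ad\ge cM,\qquad n_a\ge c\sqrt{M/\ell}\ge2 .
\end{equation}

\step{3}{This mass is concentrated}
Put $\theta=(d+J+J_0)/M$. Then $\theta=o(1)$ and $1/d\le C\theta$. Every $i\in\cO$ has $\xi_i'\le2d/M$. Looking at the agents $i\ge a$ in the second term of $\Gamma$, we get
\[
 \xi_a\le 2d/M+\sqrt{C_2/(M\mu)}\le C(d+\sqrt N)/M\le C\theta .
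\]
Let $y_0=1+\xi_a$, and for $y_0\le y\le\frac54$ let $Q_y=A\cap\{\xi\le y\}$. Then $1\le n_a/2\le|Q_y|\le d$. An edge from $Q_y$ to $A\setminus D$ crosses $y$ and has length at least $3/4$. Thus $\int_{Q_y}d^A\le|Q_y|d+2F_A(y)$. By (\ref{eq_tension}) and $S\le C$,
\[
 F_A(y)\le C\sqrt{|Q_y|d+2F_A(y)}+2J+2|Q_y|,
\]
and therefore
\begin{equation}\label{eq_F}
 F_A(y)\le C\Big(J+\sqrt{|Q_y|d}\Big).
\end{equation}
Each agent of $Q_{y_0}$ is a neighbor of all agents of $D$ to its right. Hence $F_A(y_0)\ge|Q_{y_0}|\int_D(\xi-y_0)^+$. With (\ref{eq_large}) and (\ref{eq_F}) we conclude
\begin{equation}\label{eq_conc}
 \int_D(\xi-1)\le d\xi_a+C\Big(\frac J{n_a}+\sqrt{\frac d{n_a}}\Big)\le Cd\theta .
\end{equation}
In particular, $D\cap\{\xi>\frac{17}{16}\}$ has mass at most $Cd\theta$. For both moves we therefore have $|R^u|\ge d/2$. The agents in $A^u\cap\{\xi\le2\}$ are mutual neighbors and $S^u\le C$, so
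\begin{equation}\label{eq_L2}
 \int_{A^u\cap\{\xi\le2\}}(w^u)^2\le C/d .
\end{equation}

\step{4}{Comparison of the two moves}
Let $\sigma^u=\int_{R^u}w^u$ and $\bar\nu=\nu^0+\nu^1$. By (\ref{eq_L2}), $|\sigma^u|\le C$. We claim that
\begin{equation}\label{eq_compare}
 \sigma^1=\sigma^0-\tfrac12+O(\theta+\bar\nu),\qquad
 Y^u_{t+1}-Y_t=\sigma^u+O(\sqrt\theta+\bar\nu).
\end{equation}

For $k\in R^0$, let $\hat d_k$ be the mass of all its non-strategic neighbors. Then
\[
 w_k^1-w_k^0=-\frac{\frac12+(\xi_k-1)+w_k^0}{\hat d_k+1}.
\]
By (\ref{eq_conc}) we have $\hat d_k\ge d(1-C\theta)$ and $|Q_{5/4}|\ge d(1-C\theta)$. By (\ref{eq_large}) and (\ref{eq_F}),
\[
 \int_{Q_{5/4}}(\hat d_k+1-d)^+\le J+2d+2F_{A^0}(\tfrac54)\le C(J+d)\le Cd^2\theta .
\]
Since $1/s\ge1/d-(s-d)^+/d^2$ for $s>0$, these bounds give $\int_{R^0}1/(\hat d_k+1)=1+O(\theta)$. By (\ref{eq_conc}) and (\ref{eq_L2}), the terms $\xi_k-1$ and $w_k^0$ contribute $O(\theta)$. The sets $R^0$ and $R^1$ differ by mass at most $\bar\nu$. This proves the first claim.

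For the second claim we fix $u$. Agents that join the head contribute $O(\bar\nu)$. For an agent of $A\cap\{\xi\le2\}$, the change of $\zeta(\xi-1)$ differs from $(w-\omega)\mathbf 1_R$ by at most $2|w-\omega|$. There is no difference if $\xi\le\frac{17}{16}$ and $|w-\omega|\le\frac1{16}$. By (\ref{eq_conc}), (\ref{eq_L2}) and $\omega\le C/M$, these agents contribute
\[
 \sigma^u+O\Big(d\omega+\sqrt{d\theta\cdot\tfrac1d}+\tfrac1d\Big)=\sigma^u+O(\sqrt\theta).
\]
It remains to consider the set $X$ of agents of $A$ with $\xi>2$ and $\xi'\le\frac54$. They have $|w|\ge\frac12$. The set $Z$ of agents of $A$ with $\xi\le2$ and $\xi'\le\frac54$ has mass at least $d/2$. Each pair in $X\times Z$ contributes at least a constant to the integrand of $S$ if it is an edge, and to that of $G$ if it is not. Hence $|X|\le C/d\le C\theta$, and (\ref{eq_compare}) follows.

\step{5}{Averaging over the two moves}
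By Cauchy--Schwarz, $G_0\ge e^{-2/\ell}\iint_{R\times R}(w_i+w_k)^2\ge4(\sigma^u)^2-C/\ell$. By (\ref{eq_conc}) and (\ref{eq_L2}), the integral over $R$ in Lemma~\ref{lem_Psi} is at least $2\sigma^u+cd/\ell-C\sqrt\theta$. Note here that $1/\ell\le\sqrt\theta$. By (\ref{eq_compare}),
\[
 4(\sigma^u)^2+2u\sigma^u=4\sigma^0(\sigma^0-u/2)+O(\theta+\bar\nu).
\]
Let $\chi=1$ if $d+J\le J_0$, and $\chi=0$ otherwise. If $\chi=1$, then (\ref{eq_conc}) and (\ref{eq_compare}) give $Y_t,Y_{t+1}^u\le CJ_0^2/M=C/g$. We fix $C_3$ so that this bound is at most $\tau/2$. Let $-\lambda$ be the slope of $V$ at $Y_t$, so that $\frac12\le\lambda\le1$. Lemma~\ref{lem_Psi} and the convexity of $V$ now yield
\begin{align*}
 \Phi^u_{t+1}-\Phi_t\ge{}&(4\sigma^0-\lambda)\Big(\sigma^0-\frac u2\Big)+\frac\chi{2\tau}\Big(\sigma^0-\frac u2\Big)^2
 +\frac{J^u}{2\ell}+cu\Big(\frac d\ell+\frac{P_t}{M\ell}\Big)\\
 &-C\big(\sqrt\theta+\eta+\Lambda(P_t)\big)-C\rho\nu^u-C\bar\nu .
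\end{align*}
We average this with weight $p=\lambda/2\in[\frac14,\frac12]$ on $u=1$ and weight $1-p$ on $u=0$. The first term averages to $(4\sigma^0-\lambda)^2/4\ge0$. The average of $(\sigma^0-u/2)^2$ is at least $p(1-p)/4\ge3/64$. So the first line of the right-hand side averages to at least
\[
 c\Big(\chi g+\frac{d+J}\ell+\frac{P_t}{M\ell}\Big)\ge \frac c2\Big(\frac{\theta M}\ell+\frac{P_t}{M\ell}\Big).
\]
Here $\theta M/\ell\ge g$. By (\ref{eq_scales}), both $\sqrt\theta$ and $\eta$ are $o(\theta M/\ell)$. By (\ref{eq_Lambda}), the term $\Lambda(P_t)$ is absorbed if $C_0$ is large. This fixes $C_0$.

Both weights are at least $1/4$, so $\bar\nu$ is at most four times the average of $\nu^u$. With (\ref{eq_rho}) we see that the average of $\Phi^u_{t+1}-\Phi_t+C\nu^u(B+\nu^u)$ is at least $cB^2/(M\ell)$. Hence one of the two moves satisfies (\ref{eq_key}).
\end{proof}

\begin{lemma}\label{lem_epoch}
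From a dominated state with head mass $M\ge\frac12N^{33/34}$, we can reach in $O(MN^{33/34})$ steps a separation or a state with $P_{\rm all}\ge(1+\varepsilon/2)M^2$.
\end{lemma}
\begin{proof}
We make two moves $u=0$. Then we follow Lemma~\ref{lem_key} until we obtain a separation or a time that is not regular.

Let $t\ge2$ be a regular time at which we make a move satisfying (\ref{eq_key}). From $K_{ij}\le2\xi_i$ on $\cO\times\cT_t$ we get
\[
 \Phi_t\le P_t+2\int_\cO(2\rho_t\xi-|\cO|\xi^2)\le P_t+2\rho_t^2\le CP_t .
\]
This bound holds at every regular time $t\ge 2$. In the other direction, (\ref{eq_Sigma}) gives $\Phi_t\ge P_t-C\sqrt\varepsilon\rho^2-C\rho\nu-\rho$. For small $\varepsilon$, Inequality~(\ref{eq_rho}) then yields
\[
 B^2/2-C\nu^2\le\Phi_t+MJ_0\le CB^2 .
\]
We claim that $U_t=\sqrt{\max\{0,\Phi_t+MJ_0\}}$ satisfies
\[
 U_{t+1}\ge U_t+\frac{cB}{M\ell}-C\nu .
\]
If $\nu/B$ is below a small constant, then $U_t\asymp B$, and the claim follows from (\ref{eq_key}) by taking square roots. Otherwise the right-hand side is negative for large $C$.

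At regular times we have $U_t\le CM$. The numbers $\nu$ of the steps between regular times add up to at most $3M$. Moreover, $B/(M\ell)\ge\sqrt{MJ_0}/(M\ell)=M^{-1/3}\ell^{-5/6}$. So the number of steps is
\[
 O(M\cdot M^{1/3}\ell^{5/6})=O(MN^{33/34}).
\]

Suppose that we stop at the first non-regular time $t$. Then $P_t>\varepsilon M^2$ or $|\cO_t|\ge1.9M$. We count the pairs inside $\cT_t$, inside $\cO_t$, and between $\cO_t$ and $I_t$. By (\ref{eq_Sigma}) and $\bar\rho\le C\sqrt\varepsilon M$,
\[
 P_{\rm all}\ge P_t+e^{-1/\ell}\big(|\cO_t|^2-2\Sigma_t+|\cO_t||I_t|\big)
 \ge P_t+e^{-1/\ell}|\cO_t|^2-C\varepsilon^{3/2}M^2 .
\]
For small $\varepsilon$ this is at least $(1+\varepsilon/2)M^2$ in both cases.
\end{proof}

\begin{theorem}\label{thm_upper}
There is an absolute constant $C$ such that $f(n,m)\le C(n/m)^{67/34}$ for all integers $1\le m\le n$.
\end{theorem}
\begin{proof}
We first apply Lemma~\ref{lem_width}. Components of width at most $1$ converge on their own. We treat the at most $228N$ other components one after another, each as a block. If $N$ is bounded by a constant, Proposition~\ref{prop_basic}(c) completes the proof. For large $N$ it suffices to show that a block $A$ of width $W$ can be made to converge in $O((1+W+|A|)N^{33/34})$ steps. Whenever the width of the current block is at most $20$, we finish it by Proposition~\ref{prop_basic}(c). Otherwise we proceed as follows.

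\step{1}{Small energy}
While $P_{\rm all}<N^{33/17}$, we play $u=1$. The head then has mass $O(N^{33/34})$, so by (\ref{eq_omega}) the left end advances by at least $cN^{-33/34}$ per step. None of our operations moves the left end to the left. Hence there are $O(WN^{33/34})$ such steps altogether.

\step{2}{Large energy}
Once $P_{\rm all}\ge N^{33/17}$, we alternate between Lemma~\ref{lem_drag} and Lemma~\ref{lem_epoch} until a separation appears. From one dominated state to the next, $M^2$ grows by a factor of at least $(1+\varepsilon/2)/(1+\varepsilon^2)>1$. Also $N\ell\log N=o(MN^{33/34})$. So the total time is $O(M^*N^{33/34})$, where $M^*$ is the last value of $M$.

By Lemma~\ref{lem_sep} we then split off a block of mass at least $M^*/2$ and width at most $20$. We finish it by Proposition~\ref{prop_basic}(c), discard it, and return to Step~(1) with the remaining agents. By Proposition~\ref{prop_basic}(b), discarded agents are never influenced again.

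Thus Step~(2) takes $O(N^{33/34})$ time steps per unit of discarded mass. If it is interrupted because the width has dropped to $20$, we charge it in the same way to the whole remaining block. The total is $O(|A|N^{33/34})$.
\end{proof}

We turn to the lower bound. The dumbbell of \cite{WH} is quickly destroyed by a single strategic agent, as shown in \cite{Kurz}. We keep its two heavy ends, but join them by a chain under a tension much larger than the strategic agents can produce. As in \cite{YG}, we control the distances in the chain through the products of consecutive weights. Letting the weights change geometrically near the ends gives every distance a constant safety margin.

\begin{theorem}\label{thm_lower}
There is an absolute constant $c>0$ such that $f(n,m)\ge c(n/m)^{3/2}$ for all integers $n\ge2$ and $1\le m\le n$.
\end{theorem}
\begin{proof}
Let $b$ be a large fixed integer. The constants $C$ below do not depend on $b$. For $r\ge3$ put $h=b^{r-2}\ge2r$ and $q=mb^{r+1}$. We use clusters indexed by $-h\le k\le h$, where cluster $k$ consists of $a_k=a_{-k}$ agents with a common opinion $x_k$. Let
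\[
 a_{h-2j}=b^{r-j}q,\qquad a_{h-2j-1}=q/b^{r-1-j}\qquad(0\le j<r),
\]
and let all remaining weights be $q$. There are at most $5mb^{2r+1}$ agents. Each product $a_ka_{k+1}$ equals $q^2$ or $bq^2$, and the second value never occurs twice in a row. The starting gaps are
\[
 x_{k+1}(0)-x_k(0)=\frac{2b}{2b+1}\cdot\frac{q^2}{a_ka_{k+1}} .
\]
Each gap is $1-\frac1{2b+1}$ or $\frac2{2b+1}$, and two consecutive gaps add up to at least $1+\frac1{2b+1}$. Call a state \textit{intact} if every gap is within $1/(5b)$ of its starting value. In an intact state the clusters have distinct opinions and form a path, so the system has not converged. We show by induction that, under any control, the state is intact at all times $t\le b^{3r-4}$. Assume this for all times before $t$.

Let $s_k=a_{k-1}+a_k+a_{k+1}$, where $a_{\pm(h+1)}=0$, and define
\[
 \langle y,z\rangle=\sum_ka_ks_ky_kz_k,\qquad \mathcal E(y)=\sum_{k=-h}^{h-1}a_ka_{k+1}(y_{k+1}-y_k)^2 .
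\]
We write $\|\cdot\|$ for the associated norm. The uncontrolled step on the path is $x\mapsto x-Lx$, where $L$ is self-adjoint and $\langle y,Ly\rangle=\mathcal E(y)$. From
\[
 4a_ka_{k+1}|y_ky_{k+1}|\le a_ka_{k+1}(y_k^2+y_{k+1}^2)+a_k^2y_k^2+a_{k+1}^2y_{k+1}^2
\]
we obtain $\mathcal E(y)\le\frac32\|y\|^2$. We have $a_ks_k\le3b^{2r-2j}q^2$ for $|k|=h-2j$ with $0\le j<r$, and $a_ks_k\le3bq^2$ for all other $k$. Therefore
\begin{equation}\label{eq_inertia}
 \sum_{|k|<h}a_ks_k(h-|k|)\le Cb^{2r-2}q^2 .
\end{equation}
If $y_{\pm h}=0$, then $y_k^2\le(h-|k|)\mathcal E(y)/q^2$ by Cauchy--Schwarz. So the compression $L_0$ of $L$ to such vectors has its spectrum in $[\gamma,\frac32]$, where $1/\gamma= Cb^{2r-2}$.

A controlled step has the form $x'=x-Lx+e$ with $|e_k|\le2m_k/s_k$, where $m_k$ strategic agents influence cluster $k$. Each strategic agent influences at most four clusters. Hence $\|e\|^2\le4\sum_km_k^2\le16m^2$. The gaps at the two ends are at most $2/b$. So in one step each end moves by at most
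\[
 \frac{(2/b)\,q/b^{r-1}+m}{b^rq}\le3b^{-2r}.
\]

Write $x=\bar x+y$, where $\bar x$ is the affine image of $x(0)$ that agrees with $x$ at both ends. Then $y_{\pm h}=0$ and $y(0)=0$. The tension $a_ka_{k+1}(\bar x_{k+1}-\bar x_k)$ does not depend on $k$, so $L\bar x$ vanishes at all inner clusters. Thus $y'=y-L_0y+v$, where $v$ is the restriction of $e-(\bar x'-\bar x)$ to the inner clusters. Every coordinate of $\bar x'-\bar x$ is at most $3b^{-2r}$ in absolute value, so (\ref{eq_inertia}) gives $\|v\|^2\le Cm^2$. With $z=L_0y$ we have $\|z\|^2\ge\gamma\mathcal E(y)$, and hence
\begin{align*}
 \mathcal E(y')&\le\mathcal E(y)+2\langle z,v-z\rangle+\tfrac32\|v-z\|^2\\
 &\le\mathcal E(y)-\tfrac14\|z\|^2+\tfrac52\|v\|^2\le(1-\gamma/4)\,\mathcal E(y)+Cm^2 .
\end{align*}
It follows that $\mathcal E(y(t))\le Cm^2/\gamma\le Cq^2b^{-4}$, and so $|y_{k+1}(t)-y_k(t)|\le Cb^{-2}$ for all $k$.

The distance between the two ends exceeds $h$ at time $0$ and has changed by at most $6tb^{-2r}\le6hb^{-2}$. So each gap of $\bar x$ has changed by at most $6b^{-2}$. For large $b$ we have $(C+6)b^{-2}\le1/(5b)$, which completes the induction.

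Additional agents can be placed far away. Thus $f(n,m)>b^{3r-4}$ whenever $r\ge3$ and $n/m\ge5b^{2r+1}$. Choosing $r$ maximal proves the theorem for $n/m\ge5b^7$. In the remaining cases we use $f(n,m)\ge1$.
\end{proof}

In the parametrization of \cite{Kurz}, the two theorems read as follows.

\begin{corollary}
For each $\alpha\in[0,1]$ we have
\[
 f(n,\lceil n^\alpha\rceil)\in O\big(n^{67(1-\alpha)/34}\big)\quad\text{and}\quad f(n,\lceil n^\alpha\rceil)\in\Omega\big(n^{3(1-\alpha)/2}\big).
\]
In particular, $f(n,1)\in O(n^{67/34})$ and $f(n,1)\in\Omega(n^{3/2})$.
\end{corollary}

\section{Conclusion}
\label{sec_conclusion}

For every $\alpha<1$, the bound $O(n^{2-2\alpha})$ of \cite{Kurz} can be lowered by a power of $n$. This confirms the expectation, expressed there, that it is not tight. On the other hand, a constant number of strategic agents cannot guarantee convergence in $o(n^{3/2})$ steps. In terms of $n/m$, the exponents of our two bounds are $3/2$ and $67/34$, and we have not closed this gap.

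We expect the lower bound to be nearer to the truth. In Lemma~\ref{lem_epoch} we allow the whole energy of the tail to be lost, again and again, through the absorption of a single cluster. We know no instance that behaves in this way. A proof that dense groups of agents cannot be dispersed repeatedly would be a natural next step.

The proof of the upper bound relies on the order of the real line and on a common confidence radius. It would be interesting to know how much a single strategic agent can gain in higher dimensions.

\end{document}
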